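# Sharp lower bounds on the number of energy storage elements in RLC realizations of almost all minimum functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes proved that almost every biquadratic minimum function needs five energy storage elements in any resistor, inductor, capacitor (RLC) realization. We determine how this statement extends to every McMillan degree $n\ge2$. Almost every minimum function of degree $n$ needs at least $\max\{n,\lfloor n/2\rfloor+4\}$ energy storage elements, however many resistors are used. This number suffices on a nonempty open subset of the minimum functions of degree $n$. The excess forced on almost all minimum functions therefore falls from three at degree two to zero at degree seven. For planar networks it first vanishes at degree eight, and for series-parallel networks it never does. We also treat minimum functions of degree $2m$ with $m$ minimum frequencies. Almost all of these need at least $3m$ energy storage elements, and $3m+7$ suffice on a nonempty open subset.

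**Index Terms.** Passive system, positive-real, minimum function, minimal realization, network synthesis, nonplanar network.

## I. Introduction

Every positive-real (PR) function is the impedance of an RLC network [1], and any such network has at least as many energy storage elements as the McMillan degree of the function. The classical procedures [1]–[4] use many more. Their surplus arises at *minimum functions*, whose real part vanishes at a frequency where the imaginary part does not.

In degree two this surplus is known to be necessary. Hughes and Smith [5] showed that series-parallel realizations of biquadratic minimum functions need six energy storage elements. Hughes [6] showed that, apart from a lower-dimensional set of exceptions, arbitrary RLC realizations need five. These results suggest that a minimum frequency is in itself an obstacle to minimality. We show that this is so, for almost all minimum functions, precisely up to degree six. In each degree we find the largest lower bound that holds for almost all minimum functions.

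The closest earlier results are [6, Theorems 7 and 8], which describe the minimum functions of any degree realized with at most four energy storage elements. A lower bound of five for almost all minimum functions of degrees three and four can be read from them. We know of no corresponding result for networks with five or more energy storage elements. The later bounds in [7] allow transformers, and exceed the McMillan degree only for uncontrollable behaviors. The classification in [8] concerns series-parallel networks with at most three energy storage elements.

Our lower bounds combine the blocked subnetworks of [6] with the dimension of realizability sets, which was studied in [9]. Most of our constructions use a nonplanar extension of the bridge $N_7$ in [6]. The construction for many minimum frequencies uses the classical idea of cascade synthesis with surplus transmission zeros [10], [11].

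Section II makes "almost all" precise, and Section III presents the nonplanar network. The main results are stated in Section IV (Theorems 5–7). Section V bounds the sets of minimum functions realized by small networks, and Section VI gives matching constructions. Section VII treats many minimum frequencies. Standard facts are collected in the Appendix as notes A1–A5.

Throughout, *degree* means McMillan degree, and *storage element* means inductor or capacitor. We write $j=\sqrt{-1}$, $f=s^2+1$ and $p_*(s)=p(-s)$. The real polynomials of degree at most $d$ are denoted by $\mathcal P_d$. A network is *planar* if its graph, including the source, is planar.

## II. Minimum Functions and Dimension

**Definition 1.** A nonzero PR function $H$ is a *minimum function* if it has no pole or zero on $j\mathbb R\cup\{\infty\}$ and $H(j\omega_0)=jX$ for some $\omega_0>0$ and real $X$. We call $\omega_0$ a *minimum frequency*. We let $\mathcal M_n$ be the set of minimum functions of degree $n$, and $\mathcal L_m\subseteq\mathcal M_{2m}$ the set of those with $m$ distinct minimum frequencies.

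We identify a function with its coefficients, so these sets are semialgebraic. Let $H=p/q$ be a nonzero PR function of degree $n$ without poles on $j\mathbb R\cup\{\infty\}$, with $q$ monic. Then $H$ is determined by $q$ and the even polynomial $pq_*+p_*q$. If $\Re H(j\omega_0)=0$, then this polynomial is divisible by $(s^2+\omega_0^2)^2$. For fixed $\omega_0$, such functions therefore depend on at most $2n-1$ parameters.

It follows that $\dim\mathcal M_n\le2n$, and similarly $\dim\mathcal L_m\le3m+1$. Equality holds in both cases, by the constructions in Sections VI and VII. Note that $\mathcal L_1=\mathcal M_2$.

**Definition 2.** A property holds for *almost every* $H\in\mathcal M_n$ if the exceptions lie in a semialgebraic set of dimension less than $2n$. For $\mathcal L_m$ we replace $2n$ by $3m+1$. Open subsets of $\mathcal M_n$ and $\mathcal L_m$ are understood in the relative topology.

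The next lemma refines the energy argument of [6, Lemma 9]. We write $z_e(s)$ for the impedance of an element $e$, and $i_e(s)$ for its current when the source current is one.

**Lemma 3.** *Let an RLC network have impedance $H$, where $H(j\omega_0)=jX$ with $\omega_0>0$ and $X$ real. Then every $i_e(j\omega_0)$ is finite and real, and it is zero if $e$ is a resistor. Moreover,*
$$\omega_0H'(j\omega_0)=\sum_e|z_e(j\omega_0)|\,i_e(j\omega_0)^2.\tag{1}$$

*Proof.* For $\Re s>0$, Tellegen's theorem gives $H=\sum z_e|i_e|^2$ and $H'=\sum z_e'i_e^2$. Put $s=j\omega_0+\epsilon$ and let $\epsilon\downarrow0$. Then $\Re H(s)/\epsilon\to\Re H'(j\omega_0)$. For a storage element,
$$\Re z_e(s)/\epsilon\to z_e'(j\omega_0)=|z_e(j\omega_0)|/\omega_0>0.$$
By the first identity, the storage currents stay bounded and the resistor currents tend to zero. Being rational, all currents are finite at $j\omega_0$, and the second identity gives (1). The two identities also give $\sum z_e'|i_e|^2\le\Re H'=\sum z_e'\Re(i_e^2)$ at $j\omega_0$, so the currents there are real. ∎

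## III. A Nonplanar Network for Realizing Minimum Functions

The network $K$ has six vertices, joined as in the following table of impedances. Its graph is $K_{3,3}$.

| | $x_4$ | $x_2$ | $x_5$ |
|---|---|---|---|
| $x_1$ | source | $s$ | $R_1$ |
| $x_3$ | $s$ | $1/s$ | $R_3$ |
| $x_6$ | $R_2$ | $R_4$ | $R_5+\tau s/f$ |

The last entry is a resistor $R_5$, incident with $x_5$, in series with a parallel inductor and capacitor. Thus $K$ has five storage elements. We take $R_1,R_3,R_4,R_5,\tau>0$ and $R_2\ge0$. If $R_2=0$, then $x_4$ and $x_6$ are identified and $K$ is planar.

Let the source current $i$ enter at $x_1$. Let $i_k$ be the current in $R_k$, with $i_1,i_3$ directed towards $x_5$ and $i_2,i_4$ away from $x_6$, so that $i_1+i_3=i_5=i_2+i_4$. Let $y$ be the voltage from $x_2$ to $x_3$. The network equations are
$$
\begin{aligned}
sy&=i-i_1-i_2+i_5,\\
s(i-i_1)+y&=R_1i_1-R_3i_3,\\
s(i-i_2)+y&=R_2i_2-R_4i_4,\\
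-y&=R_3i_3+R_4i_4+(R_5+\tau s/f)i_5,
\end{aligned}\tag{2}
$$
and the source voltage is $v=s(2i-i_1-i_2)+y$.

Put $A=R_1+R_3$, $B=R_2+R_4$ and $\chi=(1+\tau)s+(R_3+R_4+R_5)f$. Define
$$
\begin{aligned}
\pi_1&=(s+B)\chi-R_3B-R_4s-R_4(R_4-R_3)f,\\
\pi_2&=(s+A)\chi-R_4A-R_3s-R_3(R_3-R_4)f,\\
\pi_5&=s^2-AB+\big((R_3+R_4)s+R_3B+R_4A\big)f.
\end{aligned}
$$
Substitution shows that (2) has a polynomial solution with $i_k=f\pi_k$ for $k=1,2,5$. We denote its source current by $D$. For unit source current, then, $i_k=f\pi_k/D$.

*Example A.* For $R_2=0$ and $R_1=R_3=R_4=R_5=\tau=1$,
$$\pi_1=(s+1)(3s^2+2s+2),\quad \pi_2=(s+2)(3s^2+2s+2),\quad \pi_5=2s^3+4s^2+2s+1,$$
$$H=\frac{5s^5+11s^4+15s^3+14s^2+7s+3}{3s^5+9s^4+14s^3+17s^2+11s+5}.$$
The numerator and denominator are coprime, as reduction modulo two shows. Also,
$$\pi_1,\pi_5\text{ are coprime cubics, and }\pi_1,\pi_2,\pi_5\text{ are linearly independent.}\tag{3}$$
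Property (3) persists when $R_2$ is made small and positive.

*Example B.* For $(R_1,\dots,R_5,\tau)=(\tfrac3{40},\tfrac2{45},\tfrac3{10},\tfrac25,\tfrac1{50},\tfrac15)$, equations (2) have the solution
$$
\begin{gathered}
(i_1,i_2,i_5)=f\cdot(36s+44,\ 36s+45,\ 35s+35),\qquad y=-s^2-7s+6,\\
i=36s^3+47s^2+43s+54,\qquad v=5s^3+13s^2+12s+6.
\end{gathered}\tag{4}
$$

We will modify $K$ in two ways, each adding one storage element.

- A *branch* is an inductor and a resistor in series, connected between interior points (*taps*) of two of the resistors $R_1,R_3,R_5$.
- An *insert* is a parallel resistor and capacitor, of impedance $\eta/(s+\sigma)$, placed between $R_5$ and the resonant pair.

**Lemma 4.** *Let $H$ be the impedance of $K$ with any number of branches and inserts. Then $H$ is a minimum function, its only minimum frequency is $1$, and*
$$H(j)=j,\qquad H'(j)=3+2/\tau.$$

*Proof.* At $s=0$ and $s=\infty$ the network reduces to a resistive network in which the source terminals are connected but not shorted. So $H$ is finite and nonzero there.

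Suppose that $\omega>0$, and that $H$ has a pole or a zero real part at $s=j\omega$. By [6, Lemma 9 and note B11], there is a solution at this frequency with $(i,v)\ne0$ and no current in any resistor. The added elements then carry no current. Equations (2) give $(s+1/s)i=0$ and $v=(2s+1/s)i$, so $\omega=1$ and $v=ji$. Conversely, such a solution exists at $s=j$, and it is unique when $i=1$. Each element of the resonant pair then has current $\pm1/\tau$, so (1) gives $H'(j)=3+2/\tau$. ∎

## IV. Minimality for Almost All Minimum Functions

None of the following results restricts the number of resistors.

**Theorem 5.** *Let $n\ge2$ and $e(n)=\max\{n,\lfloor n/2\rfloor+4\}$.*

1. *For almost every $H\in\mathcal M_n$, every RLC realization of $H$ contains at least $e(n)$ storage elements.*
2. *Every function in some nonempty open subset of $\mathcal M_n$ has an RLC realization with $e(n)$ storage elements.*

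The first values are as follows. The case $n=2$ is [6, Theorem 6].

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $e(n)$ | 5 | 5 | 6 | 6 | 7 | 7 | 8 |

The threshold seven cannot be attained with planar networks.

**Theorem 6.** *Let $n\ge2$.*

1. *If $n\le7$, then almost every $H\in\mathcal M_n$ has no planar RLC realization with $n$ storage elements. If $n\ge8$, then every function in some nonempty open subset of $\mathcal M_n$ has one.*
2. *For almost every $H\in\mathcal M_n$, no RLC realization with $n$ storage elements is a series or parallel connection of two networks.*

Theorems 5 and 6 are proved at the end of Section VI. A biquadratic minimum function has as many minimum frequencies as its degree permits, so the sets $\mathcal L_m$ give a second natural extension of [6]. They are treated in Section VII.

**Theorem 7.** *Let $m\ge1$. For almost every $H\in\mathcal L_m$, every RLC realization of $H$ contains at least $3m$ storage elements. Every function in some nonempty open subset of $\mathcal L_m$ has an RLC realization with at most $3m+7$ storage elements.*

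Thus the best lower bound valid almost everywhere on $\mathcal L_m$ is asymptotically $3/2$ times the degree, compared with $5/2$ times the degree when $m=1$.

## V. RLC Networks with Seven or Fewer Storage Elements

Let $N$ be a biconnected network (note A2) with $k\le7$ storage elements. Let its impedance $H$ be a minimum function with $H(j\omega_0)=jX$, and consider the solution at $j\omega_0$ from Lemma 3.

Let $U$ be the graph formed by the source and the elements with nonzero current. It has $u+1$ edges, of which $u$ are storage elements, and it has $c$ connected components. The connected components of the graph formed by the other elements are called *blocks*. These are the maximal-blocked subnetworks of [6]. A vertex common to a block and $U$ is a *terminal* of that block.

Block $l$ has $b_l$ terminals and $d_l$ storage elements, and we put $d=\sum d_l=k-u$. There is at least one block, since $H$ is not lossless. Biconnectedness gives $b_l\ge2$.

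The *pattern* of $N$ consists of $U$ with its source edge, the sets of terminals, and the numbers $d_l$. There are finitely many patterns. We call a pattern *alternating* if there are exactly two blocks and $U$ is a disjoint union of circuits whose vertices lie alternately in the two blocks. The first part of the next lemma is essentially contained in [6, Lemma 11].

**Lemma 8.**

1. *We have $2b_l\le u+1$. If equality holds, then every terminal of block $l$ has degree two in $U$, and every edge of $U$ meets exactly one of these terminals.*
2. *The graph $U$ has at most $u+1$ vertices. Each component has at least two edges, and the component containing the source has at least three.*

*Proof.* By Kirchhoff's current law, every vertex of $U$ has degree at least two in $U$. Every edge of $U$ has nonzero voltage, whereas the potential is constant on a block. So no edge of $U$ joins two terminals of one block. Finally, no storage element is in parallel with the source, since $H$ has no zero at $0$ or $\infty$. Both parts follow. ∎

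**Lemma 9.** *The functions realized with a given pattern lie in a semialgebraic set of dimension at most*
$$\Delta=u+c+\sum_l\Big(\tfrac12(b_l-1)(b_l-2)+b_ld_l\Big).\tag{5}$$
*If $U$ has a component with two edges, then $\Delta$ can be replaced by $\Delta-1$. If it has two such components, both joining the same two blocks, then $\Delta$ can be replaced by $\Delta-3$.*

*Proof.* Let $U$ have $w$ vertices. Its currents are real and satisfy Kirchhoff's current law, with source current one. They therefore depend on $u-w+c$ parameters. Its voltages are imaginary and come from a potential that is constant on each block. They depend on $w-1-\sum(b_l-1)$ parameters. Together with $\omega_0$, these $u+c-\sum(b_l-1)$ parameters determine the types and values of the elements in $U$.

Block $l$ affects $H$ only through its impedance matrix, which is symmetric, of size $b_l-1$ and of degree at most $d_l$. By note A4, it contributes at most $b_l(b_l-1)/2+b_ld_l$ parameters. This gives (5).

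For the improvements, let the block matrices range over the entire sets in note A4, subject only to the mesh equations determining $H$. These sets are invariant under the addition of constant symmetric matrices.

A component of $U$ with two edges has two vertices, and they are terminals of different blocks. At every $s$, the current leaving one block through this component enters the other. We may add any real multiple of the square of this current to the quadratic form of one block, and subtract it from that of the other. The mesh matrix is unchanged, so every fiber of the map from parameters to $H$ has dimension at least one.

With two such components between the same blocks, we may transfer any quadratic form in their two currents. The fibers then have dimension at least three. ∎

**Lemma 10.** *The functions realized with a pattern that is not alternating lie in a semialgebraic set of dimension at most $\max\{5,3k-8\}$.*

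*Proof.* Lemma 8 gives $u\ge3$ and $c\le u/2$. Let $c'=c-1$ if $U$ has a component with two edges, and $c'=c$ otherwise. We may use $c'$ in place of $c$ in (5). Since $U$ has at most eight edges, $c'\le2$. Note also that if two blocks each have $(u+1)/2$ terminals, then the pattern is alternating, by Lemma 8.

*Case $u=3$.* Here $c=1$, and each edge of $U$ meets one of the two terminals of a given block. No edge is parallel to the source, so $U$ is a circuit of length four. The end of the source outside this block must be a terminal. Otherwise the source would be in series with a storage element, and $H$ would have a pole at $0$ or $\infty$. The second block then contains the remaining vertex. So the pattern is alternating, and this case does not arise.

*Case $u=4$.* All $b_l$ equal two. If $c=2$, then the components have three and two edges. Hence $c'=1$, and the dimension is at most $5+2d=2k-3$.

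*Case $u=5$.* If all $b_l$ equal two, then the dimension is at most $7+2d$. Otherwise exactly one block has three terminals. By Lemma 8, every component then has an even number of edges, so $c'=1$. The dimension is at most $7+3d=3k-8$.

*Case $u=6$.* All $b_l\le3$, and at most two blocks have three terminals. The dimension is at most $6+2+2+3d=3k-8$.

*Case $u=7$.* Here $d=0$, all $b_l\le4$, $\sum b_l\le8$, and at most one block has four terminals. The sum in (5) is at most four, so the dimension is at most $13=3k-8$. ∎

An alternating pattern with $c\ge2$ has $u=5$ or $u=7$. Its circuit lengths, with the circuit containing the source first, are $(4,2)$, $(6,2)$, $(4,4)$ or $(4,2,2)$.

**Lemma 11.** *In each of the following cases, the functions in $\mathcal M_n$ realized with an alternating pattern lie in a semialgebraic set of dimension less than $2n$:*

1. *$c=1$ and $n\ge3$;*
2. *$c\ge2$ and $(k,n)=(5,4)$, $(5,5)$ or $(6,6)$;*
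3. *$c\ge2$, $k=n=7$, and the network is planar.*

*Proof of 1.* Every edge of $U$ has current $\pm1$ and voltage $\pm jX$. So (1) gives $H'(j\omega_0)=u|X|/\omega_0$. Once $\omega_0$, $X$ and the monic denominator are chosen, the value and derivative of the numerator at $\pm j\omega_0$ are fixed. These are four independent real conditions, since $n\ge3$. The dimension is at most $2+n+(n+1-4)=2n-1$.

*Proof of 2.* The circuit lengths are $(4,2)$, and Lemma 9 bounds the dimension by $8+3d$. This settles $(5,5)$ and $(6,6)$.

If $k=5$, then each block is a resistive three-terminal network, and so is equivalent to a star of nonnegative resistances. After scaling frequency and impedance, and replacing $s$ by $1/s$ if $X<0$, the network becomes $K$ with all $R_k\ge0$. By Example A, its impedance has degree five outside a proper algebraic subset of its six parameters. Including the two scalings, the functions of degree four form a set of dimension at most seven.

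*Proof of 3.* For circuit lengths $(4,2,2)$, Lemma 9 gives the bound $16-3=13$.

In the other cases, let $C$ be the circuit containing the source. Call two terminals of a block *linked* if some path in the block joins them and meets no other terminal. Let $ab$ be an edge of the other circuit. Suppose that $a$ is linked to two vertices of $C$, that $b$ is linked to two others, and that these pairs interlace on $C$. Contracting the paths gives a $K_{3,3}$ minor, which contradicts planarity.

Consequently, if $C$ has length four, then at least one of the four possible links from $\{a,b\}$ to $C$ is missing. If $C$ has length six, then at least two of the six possible links are missing.

For $(6,2)$ and $(4,4)$, it follows that at least two links are missing. In the latter case we use two disjoint edges $ab$. The blocks are resistive, and each is equivalent to six conductances between its terminals. A missing link makes the corresponding conductance zero. The elements of $U$ depend on three parameters, so the dimension is at most $3+12-2=13$.

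For $(4,2)$, a missing link means that one block consists of two one-ports meeting at a vertex of $C$. One of them is in series with the circuit of length two. We move it to the other side of that circuit and include it in the other block, which does not alter $H$. The blocks now contribute one impedance matrix of size two and one scalar impedance. By note A4, the dimension is at most $3+3+1+3d=13$. ∎

## VI. RLC Realizations of Open Sets of Minimum Functions

Consider a smooth family of networks as in Lemma 4, all with the same graph. We call it *$n$-full* if its impedances have degree at most $n$ and, at some point, the derivatives of $H$ with respect to the parameters span a space of dimension at least $2n-2$.

The scaling $H(s)\mapsto XH(s/\omega_0)$ adds two dimensions, by Lemma 4. The minimum functions of degree less than $n$ have dimension at most $2n-2$. By note A1, the graph of an $n$-full family therefore realizes a nonempty open subset of $\mathcal M_n$.

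For the unmodified network $K$ with unit source current, define
$$E=f^2\mathcal P_6/D^2,\qquad \ell_t=\pi_5(t)\,i_1-\pi_1(t)\,i_5,\qquad \varphi_t=\frac{\ell_t^2}{s-t}.$$
The space $E$ has dimension seven. It contains every $\varphi_t$, and also $\partial H/\partial R_k=i_k^2$. Its elements vanish to second order at $s=j$, because $D(j)=\tau\pi_5(j)\ne0$. By Lemma 4, $\partial H/\partial\tau$ does not.

**Lemma 12.** *Suppose that (3) holds.*

1. *The functions $i_1^2,\dots,i_5^2$ are linearly independent.*
2. *For any infinite set $T\subset\mathbb R$, the functions $i_1^2$ and $\varphi_t$ $(t\in T)$ span $E$.*
3. *If $\ell\in\operatorname{span}\{i_1,i_5\}$ is not a multiple of $i_1$, $i_3$ or $i_5$, then a nonzero multiple of $\ell$ is the voltage between two taps. The taps can be placed arbitrarily near $x_5$.*

*Proof of 1.* The five squares are independent as quadratic forms in $(i_1,i_2,i_5)$. A relation would therefore give a conic containing the curve $(\pi_1:\pi_2:\pi_5)$. By (3), the curve lies in no line, so the conic is smooth. A parametrization of a smooth conic by polynomials without a common zero has even degree, since it is a quadratic parametrization composed with a rational function. Here the degree is three.

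*Proof of 2.* The function $\varphi_t$ depends polynomially on $t$, so we may complexify and allow all complex $t$. Choose two independent cubics $\pi,\tilde\pi$ in the span of $\pi_1,\pi_5$, each with distinct zeros. They are coprime. If $\pi(t)=0$, then $\varphi_t$ is a nonzero multiple of $f^2\pi^2/((s-t)D^2)$. The three zeros of $\pi$ thus give all of $f^2\pi\mathcal P_2/D^2$, and likewise for $\tilde\pi$. Now $\pi\mathcal P_2+\tilde\pi\mathcal P_2=\mathcal P_5$, and $\pi_1^2$ has degree six.

*Proof of 3.* Relative to $x_5$, the tap potentials are positive multiples of $i_1$, $i_3$ and $-i_5$. These three functions sum to zero. Write $\ell$ as a combination of them. By hypothesis the three coefficients are distinct. Subtracting the middle coefficient from each leaves one positive, one zero and one negative. Multiplying by a small positive number gives the required taps. ∎

The next lemma uses the fact that a branch raises the degree by one but can supply three independent parameters.

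**Lemma 13.** *For $n\ge7$ there is an $n$-full family with $n$ storage elements. For $n\ge8$ there is a planar one.*

*Proof.* Start with values satisfying (3). Take $R_2>0$ for the first claim, and fix $R_2=0$ for the second. By Lemma 12, the resistor derivatives span a subspace $E_0\subset E$ of codimension two or three, respectively.

Add $n-5$ branches with distinct taps. Each has impedance $(s-t)/\epsilon$, with its own parameters $t<0$ and $\epsilon>0$. Let $\ell$ denote the voltage between its taps in the unmodified network. To first order in $\epsilon$, the branch changes $H$ by $-\epsilon\ell^2/(s-t)$ (note A3).

Moving the taps varies $\ell$ over an open subset of $\operatorname{span}\{i_1,i_5\}$. As all $\epsilon\downarrow0$, the rescaled derivatives of note A5 therefore span a space containing $E_0$, $\partial H/\partial\tau$ and, for each branch,
$$\frac{\ell^2}{s-t},\qquad\frac{\ell^2}{(s-t)^2},\qquad\frac{\ell\,\ell_t}{s-t}.\tag{6}$$

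Choose the numbers $t$ distinct, with $D(t)\neq0$. By Lemma 12, we can arrange that the first two (respectively three) functions $\varphi_t$, together with $E_0$, span $E$. Choose every $\ell$ so that $\ell(t)\ne0$, and choose those first ones close in direction to $\ell_t$. The last functions in (6) lie in $E$, and together with $E_0$ they still span it.

The first two functions in (6) have poles of orders one and two at $t$, where none of the other functions has a pole. The limiting span thus has dimension at least $7+1+2(n-5)=2n-2$. This persists for small positive values of the $\epsilon$. The degree is at most $n$, since there are $n$ storage elements.

If $R_2=0$, then $K$ is planar and $x_5$ has degree three, so any two resistors at $x_5$ border a common face. Placing the taps of each branch nearer to $x_5$ than all earlier taps preserves planarity. ∎

In lower degrees we need cancellations. We obtain them from *hidden frequencies*: nonzero values of $s$ at which the network has a nonzero solution with $i=v=0$. With $k$ storage elements and $h$ distinct hidden frequencies, the degree is at most $k-h$ (note A3).

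**Lemma 14.** *There is a $3$-full family with five storage elements.*

*Proof.* Let $t<0$ be a zero of $\pi_5$, different from $-A$ and $-B$. At $s=t$, put
$$i=0,\quad y=t,\quad i_1=\frac{t+R_3f(t)}{t+A},\quad i_2=\frac{t+R_4f(t)}{t+B},\quad i_5=f(t).\tag{7}$$
The condition $\pi_5(t)=0$ says that $i_1+i_2=1$. So the first three equations in (2) hold, and $v=0$. The fourth equation becomes
$$R_5f(t)+\tau t+R_1i_1+R_2i_2=0.\tag{8}$$

In Example B, $\pi_5=\frac7{60}(s+1)(2s+1)(3s+1)$. At $t_1=-\frac12$ and $t_2=-\frac13$, the vectors $(i_1,i_2,i_5)$ in (7) are
$$\xi_1=(1,0,\tfrac54),\qquad\xi_2=(0,1,\tfrac{10}9),$$
and (8) holds at both points.

Let $R_1,\dots,R_4$ vary near this example. The simple zeros $t_1,t_2$ vary smoothly and do not depend on $R_5$ or $\tau$. Since $f(t_1)t_2\ne f(t_2)t_1$, the two equations (8) determine $R_5$ and $\tau$ as smooth positive functions. This gives a four-parameter family with two hidden frequencies, and hence of degree at most three.

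It remains to show that a tangent vector $\delta$ at Example B with $\delta H=0$ is zero. Lemma 4 gives $\delta\tau=0$. Let $Z(s)$ be the mesh matrix in the coordinates $(i,i_1,i_2,i_5)$. Then $\delta Z$ is the matrix of the quadratic form
$$G=\sum_k\delta R_k\,i_k^2$$
in $(i_1,i_2,i_5)$. This form has no term in $i_1i_2$.

Let $\lambda(s)=(36s+44,\,36s+45,\,35s+35)$. By (4) and note A3, $\delta H=0$ gives $G(\lambda(s))=0$ for all $s$. So $G$ vanishes on the plane spanned by these vectors, which is the kernel of
$$L=-315i_1+280i_2+36i_5.$$
Hence $G=LM$ for some linear form $M$.

Let $x(s)$ be the vector of mesh currents in (4), and let $\hat\xi_k=(0,\xi_k)$. We have $Zx=v\mathbf e_1$ and $Z(t_k)\hat\xi_k=0$. Differentiating the first identity in $s$ gives $\hat\xi_k^TZ'(t_k)x(t_k)=0$. Now apply $\delta$ to the second identity and multiply by $x(t_k)^T$. The term in $\delta t_k$ vanishes by the preceding equation. The term in $\delta\hat\xi_k$ vanishes because the first entry of $\delta\hat\xi_k$ is zero. What remains is $x(t_k)^T\delta Z\,\hat\xi_k=0$, that is,
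$$L(\xi_k)\,M(\lambda(t_k))=0\qquad(k=1,2).$$

Since $L(\xi_1)=-270$ and $L(\xi_2)=320$, the form $M$ vanishes on $\ker L$. So $G$ is a multiple of $L^2$. But $L^2$ has a term in $i_1i_2$. Hence $G=0$, and all $\delta R_k=0$. ∎

**Lemma 15.** *There is a $5$-full family with six storage elements.*

*Proof.* Start with positive values satisfying (3), and let $E_0$ be the span of the five $i_k^2$. By Lemma 12, the images of the $\varphi_t$ span the plane $E/E_0$. Their two coordinates are thus linearly independent polynomials in $t$, with nonzero Wronskian. So we can choose $t<0$ such that $E_0$, $\varphi_t$ and $\partial\varphi_t/\partial t$ span $E$. We also avoid the zeros of $D$, $\pi_1$, $\pi_5$ and $\pi_5-\pi_1$, and the natural frequencies of $K$ with the source open.

Choose taps, depending smoothly on $t$ and the element values, whose voltage is $\ell=a\ell_t$ with $a\ne0$. Let $Z_T$ be the impedance between them with the source open. Attach a branch of impedance
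$$(s-t)/\epsilon-Z_T(t).$$
Its resistance is positive for small $\epsilon>0$. At $s=t$, a unit current can circulate through the branch with the source open. By reciprocity, the source voltage is $\pm\ell(t)=0$. So $t$ is hidden and the degree is at most five.

The branch changes $H$ by $-\epsilon a^2\varphi_t+O(\epsilon^2)$. As $\epsilon\downarrow0$, the rescaled derivatives with respect to $R_1,\dots,R_5,\tau,\epsilon,t$ span $E$ and $\partial H/\partial\tau$. This span has dimension eight, and note A5 applies. ∎

**Lemma 16.** *There is a $4$-full family with six storage elements, and a $6$-full family with seven.*

*Proof.* Add an insert $\eta/(s+\sigma)$ to the family in Lemma 14 or Lemma 15. Let $J\not\equiv0$ be the current at its position before it is added. Choose $\sigma>0$ so that $-\sigma$ is neither a zero of $J$ nor a natural frequency of that network with the source open.

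We retain the hidden frequencies as follows. In Lemma 14, replace $R_5$ by $R_5+\eta/(t+\sigma)$ in (8), and solve again for $R_5$ and $\tau$. In Lemma 15, adjust one tap so that $\ell(t)=0$ still holds, and recompute $Z_T(t)$. These adjustments are smooth near $\eta=0$ and vanish there. The degrees are then at most four and six.

At $\eta=0$, the derivative $\partial H/\partial\eta$ equals $J^2/(s+\sigma)$ plus a combination of derivatives with respect to the other element values. Similarly, $\partial^2H/\partial\eta\,\partial\sigma$ equals $-J^2/(s+\sigma)^2$ plus such a combination. Those other derivatives have no pole at $-\sigma$. By note A5, the span gains two dimensions for small $\eta>0$. ∎

*Proof of Theorem 5.* The case $n=2$ is [6, Theorem 6]. For $n\ge3$, part 2 follows from Lemmas 13–16.

For part 1, a realization with $k$ storage elements has $k\ge n$. So we need only exclude
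$$(k,n)=(3,3),\ (4,3),\ (4,4),\ (5,4),\ (5,5),\ (6,6).$$
In each case $\max\{5,3k-8\}<2n$, so Lemma 10 covers the patterns that are not alternating. Lemma 11 covers the alternating ones, since $c\ge2$ requires $k\ge5$ for these. ∎

*Proof of Theorem 6.* Part 1 follows from Theorem 5 if $n\le6$, from Lemmas 10 and 11 if $n=7$, and from Lemma 13 if $n\ge8$.

For part 2, suppose that $H=Z_1+Z_2$, where $Z_1,Z_2$ are nonzero PR functions with degrees satisfying $n_1+n_2\le n$. Neither has a pole on $j\mathbb R\cup\{\infty\}$, and both have zero real part at $j\omega_0$. By Section II, such sums depend on at most $1+(2n_1-1)+(2n_2-1)\le2n-1$ parameters. For a parallel connection, apply the same argument to $1/H$. ∎

## VII. RLC Realizations with Many Minimum Frequencies

**Lemma 17.** *The functions in $\mathcal L_m$ realized with $k$ storage elements form a set of dimension at most $k+1$.*

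*Proof.* By note A2, we may fix the graph and the element types. Let $N$ realize $H$, and let $\tilde H$ be the impedance obtained by setting every resistance equal to one. Then $\tilde H$ depends on $k$ parameters.

A solution with no resistor currents is a solution for both networks. By Lemma 3 and [6, note B11], the minimum frequencies $\omega_1,\dots,\omega_m$ of $H$ are exactly the positive frequencies at which $\tilde H$ is finite and imaginary. The two functions agree at these points.

Let $i_e$ and $\tilde\imath_e$ be the currents in the two networks. Tellegen's theorem gives
$$\tilde H(s)-H(j\omega_l)=\sum_e\big(z_e(s)-z_e(j\omega_l)\big)\,\tilde\imath_e(s)\,i_e(j\omega_l),$$
where the sum is over storage elements. Hence $\tilde H'=\sum z_e'\tilde\imath_ei_e$ at $j\omega_l$. This expression is symmetric in the two networks, so $\tilde H'(j\omega_l)=H'(j\omega_l)$.

Thus $\tilde H$ determines the values and derivatives of $H$ at the $2m$ points $\pm j\omega_l$. Together with $H(1)$, these are $4m+1$ interpolation conditions, and they determine a function of degree $2m$. ∎

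**Lemma 18.** *A subset of $\mathcal L_m$ of dimension $3m+1$ is realized with at most $3m+7$ storage elements.*

*Proof.* We construct a lossless two-port with $3m+2$ elements and terminate it in a load of degree at most two.

*Step 1: the functions.* Define $H_0=p_0/q_0$ by
$$\frac1{H_0}=1+\sum_{k=1}^m\frac{s}{s^2+k^2},\qquad p_0=\prod_{k=1}^m(s^2+k^2).$$
Then $q_0$ is strictly Hurwitz and its even part is $p_0$. For $q\in\mathcal P_{2m}$ near $q_0$ and $\omega_k$ near $k$, let $p\in\mathcal P_{2m}$ be the unique solution of
$$pq_*+p_*q=2\prod_k(s^2+\omega_k^2)^2.$$
The functions $H=p/q$ are PR of degree $2m$, and they depend injectively on these $3m+1$ parameters. We have $H(j\omega_k)=jX_k$, where $X_k$ and $H'(j\omega_k)$ are real.

At $H_0$ all $X_k$ vanish. An even variation $\delta q$, with the $\omega_k$ fixed, gives $\delta p=-\delta q$. Such variations produce arbitrary values of the $\delta X_k$. So every neighborhood of $H_0$ contains an open set of parameters with all $X_k<0$. These functions belong to $\mathcal L_m$, and we realize those sufficiently near $H_0$.

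*Step 2: interpolation.* Put $g=\prod_{k\ge2}(s^2+\omega_k^2)$ and $h=s^2-s/2+\rho$, with $\rho$ near one. We seek an even $P\in\mathcal P_{2m+2}$ and an odd monic $Q$ of degree $2m+1$ such that
$$Pp-Qq=g^2h^2r\quad\text{for some } r=r_2s^2+r_1s+r_0.\tag{9}$$
This says that $HP-Q$ has double zeros at the zeros of $gh$. By parity, each $j\omega_k$ with $k\ge2$ imposes two real conditions. The zeros of $h$ impose four. So there are $2m+2$ linear equations in $2m+2$ unknowns.

For $H=H_0$ and $\rho=1$, there is a solution with $r=f$, $Q_0=sp_0$ and
$$\frac{P_0}{Q_0}=\frac1{H_0}+\frac{h^2}{sf}=s+\frac1s+\frac{s}{4f}+\sum_{k=1}^m\frac s{s^2+k^2}.$$
If $(P,Q)$ is another solution, then $P_0Q-PQ_0$ is odd and divisible by $g^2h^2$, and hence by $g^2h^2h_*^2$. Its degree is at most $4m+3$, so it is zero. Since $P_0,Q_0$ are coprime, $(P,Q)=(P_0,Q_0)$. The system is therefore nonsingular, and its solution depends smoothly on the parameters and on $\rho$.

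*Step 3: the choice of $\rho$.* Let $a$ be the leading coefficient of $P$. We require
$$P(0)=a\rho^2g(0).\tag{10}$$
Fix $H=H_0$ and let $\rho$ vary. By (9), the difference of the two sides of (10) is $\rho^2g(0)(r_0-r_2)$, which vanishes at $\rho=1$.

Equation (9) also shows that $Q=gs(s^2+\mu)$ for some real $\mu$, and that the odd part of $h^2r$ is $-s(s^2+\mu)f$. Comparing coefficients, and evaluating (9) at $s=j$, gives
$$r_2-r_1=1,\qquad \rho r_0-\rho^2r_1=\mu,\qquad(\rho-1-j/2)^2(r_0-r_2+jr_1)=\mu-1.$$
Differentiating at $\rho=1$ gives $dr_1/d\rho=dr_2/d\rho=0$ and $dr_0/d\rho=-4/5$. By the implicit function theorem, we can choose $\rho$ smoothly so that (10) holds for all $H$ near $H_0$.

*Step 4: the two-port.* Define $y_{11}=P/Q$ and $y_{12}=-a\,g\,h\,h_*/Q$. By (10),
$$y_{11}=as+\frac\gamma s+\sum_{k=1}^m\frac{\alpha_ks}{s^2+\nu_k^2},\qquad y_{12}=-as-\frac\gamma s+\sum_{k=1}^m\frac{\beta_ks}{s^2+\nu_k^2}.$$
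At $H_0$ we have $a=\gamma=1$, $\nu_k=k$ and $(\alpha_1,\beta_1)=(\frac54,\frac14)$. For $k\ge2$ we have $(\alpha_k,\beta_k)=(1,0)$.

Now let all $X_k$ be negative, with $H$ near $H_0$. For $k\ge2$, the value $y_{11}(j\omega_k)=j/|X_k|$ is large. Only the $k$th term of the sum can be large, so $\nu_k>\omega_k$. Also $y_{12}(j\omega_k)=0$, while the terms of $y_{12}(j\omega_k)/j$ other than the $k$th have a sum close to
$$-k+\frac1k+\frac{k}{4(1-k^2)}<0.$$
Hence $\beta_k>0$. By continuity, $a$, $\beta_1$, all $\alpha_k$ and $\gamma-\sum\beta_k$ are positive too.

Take an input vertex, an output vertex and a common ground. Join input to output by a capacitance $a$ and by an inductance $1/(\gamma-\sum\beta_k)$. For each $k$, add a vertex joined

- to the input by an inductance $1/(\alpha_k+\beta_k)$,
- to the output by an inductance $\alpha_k/(\beta_k(\alpha_k+\beta_k))$,
- to ground by a capacitance $(\alpha_k+\beta_k)^2/(\alpha_k\nu_k^2)$.

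Eliminating the added vertices shows that this network of $3m+2$ elements has admittance parameters $y_{11}$, $y_{12}$ and
$$y_{22}=as+\frac\gamma s+\sum_k\frac{\beta_k^2}{\alpha_k}\,\frac{s}{s^2+\nu_k^2}.$$

*Step 5: the load.* Put
$$\Phi=y_{11}-\frac1H=\frac{g^2h^2r}{Qp},\qquad Y=\frac{y_{12}^2}{\Phi}-y_{22}=\frac{a^2h_*^2\,p}{Qr}-y_{22}.$$
With a load of admittance $Y$, the input impedance is $H$. Since $1/H$ is finite on $j\mathbb R\cup\{\infty\}$, the residues of the two terms of $Y$ cancel at the zeros of $Q$ and at infinity. So $Y$ is proper with denominator dividing $r$. On the imaginary axis, $y_{12}^2\le0$ and $\Re\Phi\le0$, so $\Re Y\ge0$.

We next locate the zeros of $r$. For $\eta>0$ and $0\le\theta\le1$, the polynomial $(P-\eta Q)p-\theta Qq$ has degree $4m+2$. It has no imaginary zero: it is nonzero at the zeros of $Q$, and elsewhere on the axis $\Re(y_{11}-\eta-\theta/H)<0$. At $\theta=0$ it has exactly $2m+2$ zeros in the open right half plane, because $p$ and $P+\eta Q$ are strictly Hurwitz. So $\Phi-\eta$ has exactly $2m+2$ zeros there.

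For small $\eta$, four of them lie near the zeros of $h$. Near $j\omega_k$, for $k\ge2$, we have $\Phi\sim\kappa(s-j\omega_k)^2$. Here $\Re\kappa>0$, since $\Re(1/H(j\omega))$ has a zero of order exactly two. So one more right half plane zero lies near each of the $2m-2$ points $\pm j\omega_k$. This accounts for all of them.

It follows that $r$ has no zero in the open right half plane. Suppose that $r$ has an imaginary zero $s_0$. It is a simple zero of $\Phi$, since $r$ is near $f$. The derivative $\Phi'(s_0)$ is real, because $\Re\Phi\le0$ on the axis. It is negative, because the nearby zero of $\Phi-\eta$ must lie to the left. The residue $y_{12}(s_0)^2/\Phi'(s_0)$ of $Y$ is then nonnegative.

Hence $Y$ is PR, of degree at most two, and it is nonzero since $H$ is not lossless. By [2]–[4] (see [6, Section III]), it is realized with at most five storage elements. The total is at most $3m+7$. ∎

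*Proof of Theorem 7.* By Lemma 17, the functions realized with fewer than $3m$ storage elements have dimension at most $3m$. The second assertion follows from Lemma 18 and note A1. ∎

## VIII. Conclusions

The five-element bound of [6] is the first case of the bound $\max\{n,\lfloor n/2\rfloor+4\}$. This holds for almost every minimum function of degree $n$, and no larger bound does. In low degree, the absence of dissipation at the minimum frequency leaves a network with too few parameters. A storage element inside a three-terminal blocked subnetwork can supply three parameters, whereas an increase in degree demands only two, and the deficit is made up at degree seven. With the greatest possible number of minimum frequencies, the corresponding bound is $3n/2+O(1)$. These results do not determine the number of storage elements needed in the worst case.

## Appendix: Background on Dimension and Network Analysis

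**A1.** We use the following facts from [12, Section 2.8]. A semialgebraic map does not increase dimension. If all its nonempty fibers have dimension at least $d$, then it lowers dimension by at least $d$. A semialgebraic subset of full dimension in a semialgebraic set contains a nonempty relatively open subset.

**A2.** Elements outside the biconnected component containing the source can be removed without changing the impedance [6, note B5]. This preserves planarity. When planarity is not required, star-mesh transformations remove every vertex incident only with resistors. So finitely many graphs suffice for the impedances realized with $k$ storage elements, and these form a semialgebraic set.

**A3.** Choose mesh currents so that only the first passes through the source. The mesh matrix $Z(s)$ is the matrix of the quadratic form $\sum z_ei_e^2$, and the network equations are $Zx=v\mathbf e_1$. Thus $H=\det Z/\det Z^\circ$, where $Z^\circ$ omits the first row and column.

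By the Cauchy-Binet formula, both determinants are affine in each $z_e$. With $k$ storage elements, multiplying by one factor $s$ for each capacitor makes them polynomials of degree at most $k$. Both vanish at every hidden frequency.

For unit source current, a variation of the element values gives $\delta H=\sum\delta z_e\,i_e^2$. Connecting an impedance $z$ between two vertices changes $H$ to $H-\ell^2/(z+Z_T)$. Here $\ell$ is the previous voltage between those vertices, and $Z_T$ is the impedance between them with the source open.

**A4.** A connected RLC network with $b$ terminals and $d$ storage elements has a symmetric impedance matrix of size $b-1$. It has degree at most $d$ and no pole at $s=1$ [13].

The real symmetric rational matrices with these properties form a semialgebraic set of dimension at most $b(b-1)/2+bd$. Indeed, in the variable $\zeta=1/(s-1)$, such a matrix of degree $d$ has a minimal realization
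$$Z_0+C^T(\zeta\Sigma-F)^{-1}C,$$
with $Z_0,F$ symmetric and $\Sigma$ a signature matrix [13], [14]. This has $b(b-1)/2+(b-1)d+d(d+1)/2$ parameters. The $\Sigma$-orthogonal group, of dimension $d(d-1)/2$, acts freely on minimal realizations without changing the matrix. Subtracting its dimension gives the bound.

**A5.** Suppose that $H(s)$, for each $s>0$, depends smoothly on parameters that include $\epsilon$ and $\theta$, and is independent of $\theta$ when $\epsilon=0$. Then $\epsilon^{-1}\partial H/\partial\theta$ extends continuously to $\epsilon=0$, with value $\partial^2H/\partial\epsilon\,\partial\theta$. We call this a rescaled derivative. Linear independence of rational functions can be tested at finitely many positive values of $s$. Independence of the limiting functions therefore persists for small $\epsilon>0$. The same holds with several small parameters.
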